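# A sharp error bound for Loewner determinantal varieties and complex rational minimax approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational geometry of bounded-rank matrices rests on the fact that one singular value controls the distance to the variety. We prove a structured counterpart for Loewner matrices. Here the distance is the error of best uniform approximation by complex rational functions of degree at most $r$. For every finite set of complex nodes and all data, this error is at most $Cr$ times a weighted singular value that is computable by semidefinite programming. The constant $C$ is absolute, and the order $r$ is optimal. The proof yields a randomized polynomial-time algorithm for complex rational minimax approximation that achieves a factor $O(r)$, up to a prescribed additive tolerance, without raising the degree. We also show that the best error is determined, up to a factor $O(r^{5/2})$, by subsets of $2r+2$ nodes. The error bound extends to continuous functions on compact sets without isolated points and, with constant $O(r^3)$, to real approximants of conjugate-symmetric data. Finally, first- and second-order tangent intersection rules hold at every point of a Loewner variety.

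## 1 Introduction

Many models of low complexity are described by a rank constraint, that is, by the determinantal variety
$$\mathcal M_{\le r}=\{Z\mid \operatorname{rank}(Z)\le r\}.$$
Yang, Gao and Yuan [YGY25] derived its first- and second-order tangent sets from the error bound $\operatorname{dist}(Z,\mathcal M_{\le r})\le\rho\,\sigma_{r+1}(Z)$, which comes from the truncated SVD. Under a constraint qualification, they extended the bound locally to intersections of $\mathcal M_{\le r}$ with structured sets. Applications call for more: a global bound with a controlled constant, and an algorithm that replaces the truncated SVD. We obtain both for the structure behind rational approximation. The question has two equivalent forms.

***Error bounds for Loewner varieties.*** Let $\mathcal X\subset\mathbb C$ be a set of $m$ nodes, split into two parts $I,J$ with $|I|,|J|\ge r+1$. The Loewner matrix of the data $f:\mathcal X\to\mathbb C$ is
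$$L(f)=\left(\frac{f(x)-f(y)}{x-y}\right)_{x\in I,\ y\in J}.$$
These matrices form a linear space $\mathcal L$, and $\mathcal M_{\le r}\cap\mathcal L$ underlies data-driven model reduction [AA86, MA07]. When $|I|,|J|\ge r+2$, the affine constraint qualification used in [YGY25] fails at every point of this intersection (Remark 2).

***Rational minimax approximation.*** The data with $\operatorname{rank}L(f)\le r$ are exactly the limits of samples of rational functions of degree at most $r$; see [AA86] and Corollary 2. The uniform distance to this variety is therefore
$$e_r(f;\mathcal X)=\inf_{p,q}\ \max_{x\in\mathcal X}\left|f(x)-\frac{p(x)}{q(x)}\right|. \tag{1.1}$$
Here $p,q$ lie in the space $\mathcal P_r$ of complex polynomials of degree at most $r$, and $q$ has no zero on $\mathcal X$. Problem (1.1) is nonconvex. It can have nonglobal local minimizers and several global ones [TI93].

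The natural substitute for $\sigma_{r+1}$ is a weighted singular value. For a probability vector $w$ on $\mathcal X$, put $\|g\|_w^2=\sum_xw_x|g(x)|^2$ and
$$\sigma(w)=\inf_{\substack{p,q\in\mathcal P_r\\ \|q\|_w>0}}\frac{\|fq-p\|_w}{\|q\|_w},\qquad s_r(f;\mathcal X)=\sup_w\sigma(w). \tag{1.2}$$
For positive $w$, the number $\sigma(w)$ is the $(r+1)$-th singular value of a Loewner matrix in suitable bases (section 2.3). One always has $s_r\le e_r$. We ask whether a reverse inequality holds with a constant depending only on $r$.

### 1.1 Related work and main challenges

***Structured low-rank approximation.*** For infinite Hankel matrices, the theorem of Adamyan, Arov and Krein [AAK71] shows that the structure costs nothing in the operator norm. Prokhorov [Pro93] extended it to multiply connected domains. For finite Hankel matrices there are results for corank one [Rum03], for rank one [KPP21], and for positive semidefinite matrices [KMS25]. These results do not address (1.1) on general nodes.

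***Algorithms and relaxations for (1.1).*** The AAA and AAA–Lawson algorithms [NST18, NT20] work very well in practice, but come with no worst-case approximation ratio. Ruttan [Rut85] gave a sufficient condition for global optimality. Zhang, Yang, Yang and Zhang [ZYYZ23] introduced $s_r^2$ as the value of a convex dual of (1.1). They proved that $s_r\le e_r$, and that strong duality is equivalent to Ruttan's condition.

The closest guarantee is due to Megretski [Meg06]; see also [SMD08]. For stable transfer functions on the full unit circle, he computes a denominator from a quasi-convex relaxation and then fits the numerator. The loss is linear in the order. We borrow this two-stage design. His denominator comes from spectral factorization, which is unavailable on a general set.

***Randomized rounding.*** The dual of (1.2) is a semidefinite relaxation, and Gaussian rounding is standard for such problems [NRT99, LSTZ07]. A union bound over the nodes then loses a factor $O(\sqrt m)$. The cause is that the sampled denominator can have zeros very close to the nodes. On a set with interior, these spurious poles can make the error infinite.

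To our knowledge, no bound on $e_r/s_r$ independent of the nodes was known. Neither was a polynomial-time algorithm for (1.1) with a ratio depending only on $r$.

### 1.2 Contributions

**I. A sharp error bound.** For all $r\ge1$, all finite $\mathcal X\subset\mathbb C$ and all $f$, Theorem 2 gives
$$s_r(f;\mathcal X)\le e_r(f;\mathcal X)\le C\,r\,s_r(f;\mathcal X) \tag{1.3}$$
with an absolute constant $C$. No separation of the nodes and no regularity of the data are assumed. Theorem 3 shows that the ratio can be at least $r/5$.

The proof keeps the Gaussian denominator and damps the residues at its spurious zeros. The resulting error is a Cauchy transform. We bound it through an integral estimate for polynomial curves in projective space that is linear in the degree and independent of the dimension (Lemma 4).

**II. Algorithm and consequences.** Theorem 4 turns the proof into a randomized $O(r)$-approximation algorithm that runs in polynomial time in the bit model, with an additive tolerance given in binary. Theorem 5 shows that $2r+2$ nodes always witness the best error up to a factor $O(r^{5/2})$. This is an approximate substitute, over $\mathbb C$, for the alternation sets of real Chebyshev approximation. We also treat compact sets, real approximants and tangent sets.

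*Table 1. Lower estimates for the best error of degree $r$, and their worst-case loss.*

| Setting | Lower estimate | Loss | Reference |
|---|---|---|---|
| Stable functions on the unit circle | quasi-convex relaxation | $O(r)$ | [Meg06] |
| Any nodes, under Ruttan's condition | $s_r$ | $1$ | [ZYYZ23] |
| Any nodes, any data | $s_r$ | $\Theta(r)$ | Theorems 2–3 |
| Any nodes, any data | subsets of $2r+2$ nodes | $O(r^{5/2})$ | Theorem 5 |
| Conjugate-symmetric data, real approximants | $s_r$ | $O(r^3)$ | Proposition 1 |

### 1.3 Organization

Section 2 collects preliminaries. Section 3 proves the error bound and its sharpness, and section 4 presents the algorithm. Section 5 gives extensions, section 6 derives the tangent sets, and section 7 concludes. Two proofs are deferred to the appendices.

## 2 Notation and preliminaries

### 2.1 Notation

Throughout, $r\ge1$, and $C,C_0,C_1,c$ denote positive absolute constants. The value of $C$ may change between occurrences. We write $\|\cdot\|_{\mathcal X}$ for the maximum norm on $\mathcal X$, $|\cdot|$ for the Euclidean norm, and $dA$ for area measure.

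For $u,v\in\mathbb C^k$, let $u\wedge v=(u_av_b-u_bv_a)_{a<b}$. For nonzero $u,v$, the number
$$[u,v]=\frac{|u\wedge v|}{|u|\,|v|}$$
is the sine of the angle between the complex lines that they span. This angle is a metric on projective space. For a nonzero polynomial map $\Psi:\mathbb C\to\mathbb C^k$, we define, away from its zeros,
$$\Psi^\sharp(\zeta)=\frac{|\Psi(\zeta)\wedge\Psi'(\zeta)|}{|\Psi(\zeta)|^2},\qquad \Psi^\flat(\zeta)=\sup_{z\ne\zeta}\frac{[\Psi(\zeta),\Psi(z)]}{|z-\zeta|}.$$
Thus $\Psi^\sharp$ is the speed of the projective curve, and $\Psi^\flat$ is its largest difference quotient.

A standard complex Gaussian $g$ has density $\pi^{-1}e^{-|z|^2}$. It satisfies
$$\mathbb E|g|=\frac{\sqrt\pi}{2},\qquad \mathbb E|g|^{-1}=\sqrt\pi,\qquad \mathbb E|\operatorname{Im}g|=\frac1{\sqrt\pi}.$$
Hence two independent copies satisfy
$$\mathbb E|g_1/g_2|=\pi/2,\qquad \mathbb E|\operatorname{Im}(g_1/g_2)|=1. \tag{2.1}$$
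If $\xi$ is a standard complex Gaussian vector and $u\perp v$, then $\xi^*u$ and $\xi^*v$ are independent.

### 2.2 Background in complex analysis

We use three classical facts.

*Koebe's theorems* [Pom92]. Let $g$ be injective and holomorphic on $\{|s|<\delta\}$. Its image contains the disc of radius $\delta|g'(0)|/4$ about $g(0)$. Moreover, $|g(s)-g(0)|\le4|g'(0)||s|$ for $|s|\le\delta/2$.

*The Riemann–Hurwitz formula.* The local degrees $n_\gamma$ of a rational function of degree $d\ge1$ satisfy $\sum_\gamma(n_\gamma-1)=2d-2$, where $\gamma$ runs over the Riemann sphere.

*The Cauchy–Pompeiu formula.* Let $U$ be bounded and $C^1$ outside a finite subset of $\mathbb C$, with a limit $U(\infty)$ at infinity. For $x$ outside that subset,
$$|U(x)-U(\infty)|\le\frac1\pi\int_{\mathbb C}\frac{|\bar\partial U(\zeta)|}{|\zeta-x|}\,dA(\zeta). \tag{2.2}$$
This follows from the usual formula on a large disc with small discs removed. The small circles contribute nothing in the limit because $U$ is bounded.

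### 2.3 Loewner matrices and the relaxation

Let $\omega_E(z)=\prod_{x\in E}(z-x)$ for $E\subseteq\mathcal X$. Lagrange interpolation gives
$$\sum_{x\in E}\frac{u(x)}{\omega_E'(x)}=0\qquad\text{if }\deg u\le|E|-2. \tag{2.3}$$
Define the bilinear form
$$b_E(u,v)=\sum_{x\in E}\frac{f(x)u(x)v(x)}{\omega_E'(x)}.$$
Then $L(f)$ is the matrix of $b_{\mathcal X}$ on $\mathcal P_{|I|-1}\times\mathcal P_{|J|-1}$ in the bases $\omega_I/(z-x)$ and $\omega_J/(z-y)$.

For positive $w$, (2.3) shows that the $\|\cdot\|_w$-distance from $fq$ to $\mathcal P_r$ equals
$$\sup_{0\ne v\in\mathcal P_{m-r-2}}\frac{|b_{\mathcal X}(q,v)|}{\|v/(w\,\omega_{\mathcal X}')\|_w}.$$
So $\sigma(w)$ is the $(r+1)$-th singular value of a Loewner matrix with $r+1$ rows, in bases that depend on $w$ but not on $f$.

**Definition 1.** A *relaxed solution at level* $\varepsilon$ is a pair $\mathbf p,\mathbf q\in\mathcal P_r^k$, for some $k$, such that the components of $\mathbf q$ span $\mathcal P_r$ and
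$$|f(x)\mathbf q(x)-\mathbf p(x)|\le\varepsilon|\mathbf q(x)|\qquad\text{for all }x\in\mathcal X. \tag{2.4}$$

The spanning condition implies that $\mathbf q$ has no zero in $\mathbb C$, and that its coefficient of $z^r$ is nonzero.

Identify a pair $(p,q)\in\mathcal P_r^2$ with its coefficient vector $v\in\mathbb C^{2r+2}$. Define Hermitian matrices $A_x=A_x(\varepsilon)$ by
$$v^*A_xv=\varepsilon^2|q(x)|^2-|f(x)q(x)-p(x)|^2.$$
Every solution $M=\sum_av_av_a^*$ of the semidefinite system
$$M\succ0,\qquad \operatorname{tr}(A_xM)>0\quad(x\in\mathcal X) \tag{2.5}$$
gives a relaxed solution at level $\varepsilon$, whose components are the pairs $v_a$.

**Lemma 1.** (i) We have $s_r\le e_r$. If a relaxed solution at level $\varepsilon$ exists, then $s_r\le\varepsilon$.

(ii) If $\varepsilon>s_r$, then (2.5) is feasible.

*Proof.* (i) Suppose that (2.4) holds with $\mathbf q\ne0$ on $\mathcal X$. This covers both relaxed solutions and scalar approximants. For each $w$,
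$$\sigma(w)^2\sum_a\|q_a\|_w^2\le\sum_a\|fq_a-p_a\|_w^2\le\varepsilon^2\sum_a\|q_a\|_w^2.$$
The last sum is positive, so $\sigma(w)\le\varepsilon$.

(ii) For every $w$, the matrix $\sum_xw_xA_x$ has a positive eigenvalue. By compactness and the minimax theorem, some $M\succeq0$ of trace one has $\operatorname{tr}(A_xM)>0$ for all $x$. Add a small multiple of the identity. ∎

The next lemma passes from finite sets to infinite ones.

**Lemma 2.** Let $K\subseteq\mathbb C$ be nonempty and without isolated points, and let $f$ be continuous on $K$. Suppose that $e_r(f;\mathcal X)\le T$ for all finite $\mathcal X\subset K$. Then some rational function $R$ of degree at most $r$ has no pole on $K$ and satisfies $|f-R|\le T$ on $K$.

*Proof.* For finite $\mathcal X\subset K$ and $T'>T$, consider the pairs $(p,q)$ of norm one with $|fq-p|\le T'|q|$ on $\mathcal X$. These compact sets have the finite intersection property. A common element satisfies $|fq-p|\le T|q|$ on $K$, and $q\not\equiv0$ because $K$ is infinite.

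Thus $R=p/q$ satisfies the bound outside the zeros of $q$. No such zero is isolated in $K$, so $R$ has no pole on $K$, and the bound extends by continuity. ∎

## 3 An error bound with a linear constant

### 3.1 Two estimates for polynomial curves

The first estimate is a projective form of Spijker's lemma on the length of rational curves [Spi91].

**Lemma 3.** If $\Psi$ is a nonzero polynomial map of degree at most $d$, then for every $x\in\mathbb C$,
$$\int_{\mathbb C}\frac{\Psi^\sharp(\zeta)}{|\zeta-x|}\,dA(\zeta)\le\pi^2d.$$

*Proof.* By polar coordinates about $x$, it suffices to show that the integral of $\Psi^\sharp$ along any line is at most $\pi d$. After a rigid motion, the line is $\mathbb R$.

Let $h=\xi^*\Psi$ with $\xi$ standard Gaussian. Each root $a$ of $h$ satisfies $\int_{\mathbb R}|\operatorname{Im}(t-a)^{-1}|\,dt\le\pi$. Hence
$$\int_{\mathbb R}|\operatorname{Im}(h'/h)|\,dt\le\pi d.$$
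Fix $t$, and split $\Psi'(t)$ into components parallel and orthogonal to $\Psi(t)$. This gives $h'/h=\alpha+\Psi^\sharp g_1/g_2$, with $\alpha$ deterministic and $g_1,g_2$ independent standard Gaussians. By the symmetry of $g_1$ and (2.1), $\mathbb E|\operatorname{Im}(h'/h)|\ge\Psi^\sharp$. Integrate in $t$. ∎

The second estimate will make the error bound uniform over the nodes.

**Lemma 4.** If $\Psi:\mathbb C\to\mathbb C^k$ is a nonzero polynomial map of degree at most $d$, then
$$\int_{\mathbb C}\Psi^\sharp\,\Psi^\flat\,dA\le C_1d,$$
where $C_1$ does not depend on $k$.

*Proof.* **The case $k=2$.** We may assume that $\theta=\Psi_2/\Psi_1$ is a nonconstant rational function. Let $\mathcal C$ consist of $\infty$ and the critical points of $\theta$. The Riemann–Hurwitz formula gives $\sum_{\gamma\in\mathcal C}n_\gamma\le4d$.

For $y\in\mathbb C$, let $T_y(y')=(y'-y)/(1+\bar yy')$. This is a rotation of the sphere that takes $y$ to $0$. Fix $y\notin\theta(\mathcal C)$ and $\zeta\in\theta^{-1}(y)$. Then
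$$|(T_y\circ\theta)'(\zeta)|=\Psi^\sharp(\zeta),\qquad[\Psi(\zeta),\Psi(z)]\le\min\{1,|T_y(\theta(z))|\}.$$
Let $\delta(\zeta)\in(0,1]$ be the largest radius, not exceeding one, such that $T_y\circ\theta$ has a holomorphic inverse branch
$$g_\zeta:\{|s|<\delta(\zeta)\}\to\mathbb C,\qquad g_\zeta(0)=\zeta.$$
Apply Koebe's theorem to $g_\zeta$ on all smaller concentric discs. It gives
$$|T_y(\theta(z))|\le4\Psi^\sharp(\zeta)|z-\zeta|\qquad\text{if }|z-\zeta|<\frac{\delta(\zeta)}{4\Psi^\sharp(\zeta)}.$$
For all other $z$, use $[\Psi(\zeta),\Psi(z)]\le1$. We obtain
$$\Psi^\flat(\zeta)\le4\Psi^\sharp(\zeta)/\delta(\zeta). \tag{3.1}$$

Suppose that $\delta(\zeta)<1$. Since $\theta$ is a finite branched covering, $g_\zeta$ has a limit on the sphere at each boundary point of its disc. Where this limit is not in $\mathcal C$, the branch extends holomorphically across the boundary. By maximality, one of these limits is a point $\gamma\in\mathcal C$, and then $\delta(\zeta)=|T_y(\theta(\gamma))|$. Assign $\zeta$ to one such $\gamma$.

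At most $n_\gamma$ points of $\theta^{-1}(y)$ are assigned to a given $\gamma$. Indeed, their branches are defined on the same disc, are distinct at every point, and tend to $\gamma$ at the same boundary point. On the other hand, a value near $\theta(\gamma)$ has at most $n_\gamma$ preimages near $\gamma$. Hence (3.1) gives
$$\sum_{\zeta\in\theta^{-1}(y)}\frac{\Psi^\flat(\zeta)}{\Psi^\sharp(\zeta)}\le4d+4\sum_{\gamma\in\mathcal C}\frac{n_\gamma}{|T_y(\theta(\gamma))|}. \tag{3.2}$$

Integrate (3.2) against $dS(y)=(1+|y|^2)^{-2}dA(y)$. This measure has mass $\pi$, and its pullback under $\theta$ is $(\Psi^\sharp)^2dA$. So the left side integrates to $\int\Psi^\sharp\Psi^\flat\,dA$. By rotation invariance,
$$\int\frac{dS(y)}{|T_y(\theta(\gamma))|}=\int\frac{dS(y)}{|y|}=\frac{\pi^2}2.$$
Therefore $\int\Psi^\sharp\Psi^\flat\,dA\le(4\pi+8\pi^2)d$.

**General $k$.** Let $G$ be a $2\times k$ standard complex Gaussian matrix. Fix $\zeta$ and $z$ with $\Psi^\sharp(\zeta)>0$ and $[\Psi(\zeta),\Psi(z)]>0$. Let $u$ and $v$ be the normalizations of $\Psi(\zeta)$ and $\Psi(z)$. Let $u_1$ and $u_2$ be the normalized components of $\Psi'(\zeta)$ and of $v$ orthogonal to $u$. Then
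$$(G\Psi)^\sharp(\zeta)\,[G\Psi(\zeta),G\Psi(z)]=\Psi^\sharp(\zeta)\,[u,v]\cdot\frac{|Gu\wedge Gu_1|}{|Gu|^2}\cdot\frac{|Gu\wedge Gu_2|}{|Gu|}\cdot\frac1{|Gv|}.$$
Each of the three random factors is almost surely positive, and its law does not depend on $\Psi,k,\zeta,z$. By a union bound, their product exceeds an absolute positive constant with probability at least $1/2$.

Divide by $|z-\zeta|$, take expectations, and then take the supremum over $z$. This yields
$$\mathbb E\big[(G\Psi)^\sharp(\zeta)\,(G\Psi)^\flat(\zeta)\big]\ge c\,\Psi^\sharp(\zeta)\Psi^\flat(\zeta).$$
Integrate in $\zeta$ and apply the case $k=2$ to $G\Psi$. ∎

### 3.2 Rounding the denominator

A Gaussian combination of a relaxed solution need not be a good approximant. The next theorem shows that it nevertheless has a good denominator. The cutoff argument in the proof follows the idea of Vitushkin's localization operator [Gam69].

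**Theorem 1 (Rounding).** Let $(\mathbf p,\mathbf q)$ be a relaxed solution at level $\varepsilon>0$, and let $\xi$ be a standard complex Gaussian vector. Then $q_\xi=\xi^*\mathbf q$ almost surely has no zero on $\mathcal X$, and
$$\mathbb E\min_{p\in\mathcal P_r}\|f-p/q_\xi\|_{\mathcal X}\le C_0\,r\,\varepsilon.$$

*Proof.* By scaling $f$ and $\mathbf p$, we may assume $\varepsilon=1$.

**Step 1: center and spread.** On all of $\mathbb C$, define
$$F=\frac{\mathbf q^*\mathbf p}{|\mathbf q|^2},\qquad\mathbf b=\mathbf p-F\mathbf q,\qquad\beta=\frac{|\mathbf b|}{|\mathbf q|}.$$
The functions $F$ and $\beta^2$ are smooth and have finite limits at infinity. Since $\mathbf b\perp\mathbf q$, condition (2.4) reads
$$|f-F|^2+\beta^2\le1\quad\text{on }\mathcal X. \tag{3.3}$$
Differentiation gives $\bar\partial F=(\mathbf q')^*\mathbf b/|\mathbf q|^2$. Only the component of $\mathbf q'$ orthogonal to $\mathbf q$ contributes, so
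$$|\bar\partial F|\le\beta\,\mathbf q^\sharp. \tag{3.4}$$

The polynomial $q_\xi$ has a density on $\mathcal P_r$. Almost surely it has degree $r$ and simple zeros, none of which lies in $\mathcal X$. Let $R_\xi=\xi^*\mathbf p/\xi^*\mathbf q$. Then $R_\xi-F=\xi^*\mathbf b/\xi^*\mathbf q$, and (2.1) gives
$$\mathbb E|R_\xi(\zeta)-F(\zeta)|=\frac\pi2\,\beta(\zeta)\qquad(\zeta\in\mathbb C). \tag{3.5}$$

**Step 2: damping the residues.** Choose a smooth $\varphi:[0,\infty)\to[0,1]$ with $\varphi=0$ on $[0,2]$, $\varphi=1$ on $[3,\infty)$ and $|\varphi'|\le2$. Put $\chi=\varphi(\beta)$. Let $c_a$ be the residue of $R_\xi$ at a zero $a$ of $q_\xi$, and define
$$P(z)=\sum_a\frac{\chi(a)\,c_a}{z-a},\qquad U=(1-\chi)F+\chi R_\xi-P.$$
Near $a$, the function $U$ is the sum of a smooth function and $c_a(\chi(z)-\chi(a))/(z-a)$. So $U$ is bounded, and it has a limit at infinity. Away from the zeros of $q_\xi$,
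$$\bar\partial U=(1-\chi)\,\bar\partial F+(R_\xi-F)\,\bar\partial\chi.$$

Set $R=P+U(\infty)$. It has the form $p/q_\xi$ with $p\in\mathcal P_r$. For $x\in\mathcal X$, we have $\chi(x)=0$ and hence $F(x)-R(x)=U(x)-U(\infty)$. By (2.2) and (3.3),
$$\|f-R\|_{\mathcal X}\le1+\max_{x\in\mathcal X}\frac1\pi\int\frac{(1-\chi)|\bar\partial F|}{|\zeta-x|}\,dA+\frac1\pi\int\frac{|R_\xi-F|\,|\bar\partial\chi|}{\operatorname{dist}(\zeta,\mathcal X)}\,dA. \tag{3.6}$$
Since $(1-\chi)\beta\le3$, inequality (3.4) and Lemma 3 bound the middle term by $3\pi r$.

**Step 3: the transition region.** Denote the last term of (3.6) by $Y$, and let $D=\{2\le\beta\le3\}$. The function $\bar\partial\chi$ vanishes outside $D$, and $|\bar\partial\chi|\le|\nabla\beta|$ on $D$. By (3.5),
$$\mathbb EY\le\frac32\int_D\frac{|\nabla\beta|}{\operatorname{dist}(\zeta,\mathcal X)}\,dA. \tag{3.7}$$

Consider the polynomial map
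$$\Psi=(\mathbf q\otimes\mathbf q,\ \mathbf p\wedge\mathbf q).$$
It has no zero and has degree at most $2r$. Its two blocks have norms $|\mathbf q|^2$ and $\beta|\mathbf q|^2$. Thus $\arctan\beta$ is the angle between $\Psi$ and the subspace on which the second block vanishes. This angle is a $1$-Lipschitz function on projective space, which has two consequences.

First, $|\nabla\beta|\le(1+\beta^2)\Psi^\sharp\le10\,\Psi^\sharp$ on $D$.

Second, let $\zeta\in D$ and $x\in\mathcal X$. By (3.3), the angle between $\Psi(\zeta)$ and $\Psi(x)$ is at least $\arctan2-\arctan1$, whose sine is $1/\sqrt{10}$. Hence
$$\frac1{\operatorname{dist}(\zeta,\mathcal X)}\le\sqrt{10}\,\Psi^\flat(\zeta)\qquad(\zeta\in D).$$

Substituting both bounds into (3.7) and applying Lemma 4 gives $\mathbb EY\le30\sqrt{10}\,C_1r$. The theorem now follows from (3.6). ∎

### 3.3 The error bound and its sharpness

**Theorem 2 (Error bound).** For every finite $\mathcal X\subset\mathbb C$, every $f:\mathcal X\to\mathbb C$ and every $r\ge1$,
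$$s_r(f;\mathcal X)\le e_r(f;\mathcal X)\le C_0\,r\,s_r(f;\mathcal X).$$

*Proof.* The first inequality is Lemma 1(i). For $\varepsilon>s_r$, Lemma 1(ii) and Theorem 1 give $e_r\le C_0r\varepsilon$. Let $\varepsilon\downarrow s_r$. ∎

The linear loss cannot be avoided. It reflects the accumulation of $\bar\partial F$ over $r$ different scales.

**Theorem 3 (Sharpness).** For every $r\ge1$, there are a finite set $\mathcal X\subset\mathbb C$ and data $f$ with
$$s_r(f;\mathcal X)\le2\qquad\text{and}\qquad e_r(f;\mathcal X)\ge2r/5.$$

*Proof.* Put $t=\log_4|z|$, and define $f(z)=\min\{r,\max\{0,t\}\}$ on $\mathbb C$, with $f(0)=0$. For $a=0,\dots,r$, let $q_a=2^{-a^2}z^a$ and $p_a=aq_a$. For $z\ne0$,
$$\frac{|f\mathbf q-\mathbf p|^2}{|\mathbf q|^2}=\frac{\sum_a(a-f)^2\,4^{-(a-t)^2}}{\sum_a4^{-(a-t)^2}}.$$
If $t\le0$ or $t\ge r$, this is at most $\sum_{j\ge1}j^24^{-j^2}<0.27$. At $z=0$, the left side vanishes.

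Now let $0\le t\le r$. The denominator is at least $4^{-1/4}$. The function $s^24^{-s^2}$ is less than $0.27$ and decreases for $s\ge1$. Each interval $[j,j+1)$ contains $|a-t|$ for at most two values of $a$. So the numerator is at most $2(0.27+0.27)$, and the ratio is less than $4$. By Lemma 1(i), $s_r(f;\mathcal X)\le2$ for every finite $\mathcal X$.

Suppose that $e_r(f;\mathcal X)<2r/5$ for every finite $\mathcal X$. Lemma 2 with $K=\mathbb C$ gives a rational function within $2r/5$ of $f$ on the whole plane. It is bounded, and hence constant. This is impossible, because $f$ takes the values $0$ and $r$. ∎

**Remark 1.** The last step works for approximants of any degree. For every $n$, the set $\mathcal X$ can be chosen so that $s_r\le2$ and $e_n\ge2r/5$. Raising the degree of the approximant therefore does not remove the factor $r$.

## 4 A polynomial-time algorithm

The damping of residues is needed only in the analysis, because fitting a numerator to a given denominator is a convex problem. Theorem 1 thus leads to the following method.

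1. Solve the semidefinite system (2.5) for a nearly minimal $\varepsilon$.
2. Draw a Gaussian pair of polynomials with covariance $M$, and keep only its denominator $q$.
3. Minimize $\|f-p/q\|_{\mathcal X}$ over $p\in\mathcal P_r$.

The semidefinite system has one matrix variable of order $2r+2$ and $m$ linear inequalities.

**Theorem 4 (Approximation algorithm).** There is a randomized algorithm with the following properties. Its input consists of $m$ distinct nodes and data in $\mathbb Q+i\mathbb Q$, an integer $1\le r<m$, and a rational $\tau>0$. It runs in time polynomial in the binary length of the input. With probability at least $1/2$, it returns $p,q\in\mathcal P_r$ such that $q$ has no zero on $\mathcal X$ and
$$\|f-p/q\|_{\mathcal X}\le C\,r\,e_r(f;\mathcal X)+\tau.$$

*Proof.* See Appendix A. ∎

Keeping the best of $N$ independent runs reduces the failure probability to $2^{-N}$.

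## 5 Extensions

### 5.1 Compact sets

For compact $K$, define $e_r(f;K)$ by (1.1), and let $s_r(f;K)$ be the supremum of $s_r(f;\mathcal X)$ over finite $\mathcal X\subset K$.

**Corollary 1.** Let $K\subset\mathbb C$ be nonempty, compact and without isolated points, and let $f$ be continuous on $K$. Then
$$s_r(f;K)\le e_r(f;K)\le C_0\,r\,s_r(f;K).$$

*Proof.* Combine Theorem 2 with Lemma 2. ∎

In particular, $\limsup_r e_r(f;K)^{1/r}=\limsup_r s_r(f;K)^{1/r}$. On such sets, the weighted singular values always detect the exact geometric rate of rational approximation.

### 5.2 Certificates on $2r+2$ nodes

Let $E\subseteq\mathcal X$ with $|E|=2r+2$. Equip $\mathcal P_r$ with the norm
$$\|u\|_E^2=\sum_{x\in E}\frac{|u(x)|^2}{|\omega_E'(x)|}.$$
Let $\sigma_E$ be the smallest singular value of the symmetric form $b_E$ on this space of dimension $r+1$.

**Theorem 5.** Suppose that $m\ge2r+2$. With maxima taken over subsets of size $2r+2$,
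$$\max_E\sigma_E\le s_r(f;\mathcal X)\le(2r+2)^{3/2}\max_E\sigma_E. \tag{5.1}$$
Moreover,
$$\max_Ee_r(f;E)\le e_r(f;\mathcal X)\le Cr^{5/2}\max_Ee_r(f;E). \tag{5.2}$$

*Proof.* By (2.3) and the Cauchy–Schwarz inequality, $|b_E(q,v)|\le\|fq-p\|_E\|v\|_E$ for all $p,q,v\in\mathcal P_r$. Taking weights proportional to $1/|\omega_E'|$ gives
$$\sigma_E\le s_r(f;E)\le\min\{s_r(f;\mathcal X),\,e_r(f;E)\}. \tag{5.3}$$

Next we construct a pair with constant error on $E$, by a discrete version of the singular vector argument of [AAK71, Rum03]. The Takagi factorization of a complex symmetric matrix gives $q\ne0$ such that
$$b_E(q,v)=\sigma_E\sum_{x\in E}\frac{\overline{q(x)}\,v(x)}{|\omega_E'(x)|}\qquad(v\in\mathcal P_r).$$
So $h=fq-\sigma_E\,\bar q\,\omega_E'/|\omega_E'|$ satisfies $\sum_Ehv/\omega_E'=0$ for all $v\in\mathcal P_r$. The solutions of these equations form a space of dimension $r+1$. By (2.3), this space is the restriction of $\mathcal P_r$ to $E$. Hence some $p\in\mathcal P_r$ satisfies
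$$|fq-p|=\sigma_E|q|\quad\text{on }E. \tag{5.4}$$

Now fix $w$ with $\sigma(w)>0$. Its support has more than $r+1$ points, since otherwise polynomial interpolation gives $\sigma(w)=0$. So $\|\cdot\|_w$ is a norm on $\mathcal P_r$, and the map $(p,q)\mapsto fq-p$ is injective into $L^2(w)$. Its image $\mathcal V$ contains $\mathcal P_r$ and has dimension $d=2r+2$.

Let $v_1,\dots,v_d$ be an orthonormal basis of $\mathcal V$, and put $\Lambda(x)^2=\sum_i|v_i(x)|^2$. Then $\|\Lambda\|_w=\sqrt d$, and $\Lambda>0$ on the support of $w$. Choose $E$ in this support, with $|E|=d$, to maximize
$$\left|\det\big(v_i(x)/\Lambda(x)\big)_{i\le d,\ x\in E}\right|.$$
Take the pair (5.4) for this $E$, and put $v=fq-p$. Cramer's rule and the inequality $|q|\le\Lambda\|q\|_w$ give, on the support of $w$,
$$\frac{|v(x)|}{\Lambda(x)}\le\sum_{y\in E}\frac{|v(y)|}{\Lambda(y)}\le d\,\sigma_E\|q\|_w.$$
Thus $\sigma(w)\|q\|_w\le\|v\|_w\le d^{3/2}\sigma_E\|q\|_w$, which proves (5.1). The first inequality in (5.2) is immediate. The second follows from Theorem 2, (5.1) and (5.3). ∎

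### 5.3 Real approximants

A rational function is *real* if it is a quotient of polynomials with real coefficients. Let $e_r^{\mathbb R}$ denote the infimum (1.1) over real rational functions.

**Proposition 1.** Suppose that $\mathcal X$ is closed under conjugation and that $f(\bar x)=\overline{f(x)}$ on $\mathcal X$. Then
$$e_r^{\mathbb R}(f;\mathcal X)\le Cr^2e_r(f;\mathcal X).$$
Consequently, $e_r^{\mathbb R}(f;\mathcal X)\le Cr^3s_r(f;\mathcal X)$.

*Proof.* See Appendix B. ∎

## 6 Tangent sets to Loewner varieties

Let $\mathcal S$ be a closed set and $Z\in\mathcal S$. The tangent cone $\mathrm T_{\mathcal S}(Z)$ consists of the $\eta$ with $\operatorname{dist}(Z+t\eta,\mathcal S)=o(t)$ along some sequence $t\downarrow0$. The second-order tangent set $\mathrm T^2_{\mathcal S}(Z;\eta)$ consists of the $\zeta$ with $\operatorname{dist}(Z+t\eta+\frac12t^2\zeta,\mathcal S)=o(t^2)$ along such a sequence. As in [YGY25], an error bound determines both sets.

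**Corollary 2 (Intersection rule).** Let $|I|,|J|\ge r+1$. Work either with complex matrices, or with real nodes, data and matrices. Then $\operatorname{rank}L(f)\le r$ if and only if $e_r(f;\mathcal X)=0$. There is a constant $\kappa$, depending on $I$, $J$ and $r$, such that
$$\operatorname{dist}(Z,\mathcal M_{\le r}\cap\mathcal L)\le\kappa\,\sigma_{r+1}(Z)\qquad\text{for all }Z\in\mathcal L. \tag{6.1}$$
At every $Z\in\mathcal M_{\le r}\cap\mathcal L$, and for every direction $\eta$ tangent to the intersection,
$$\mathrm T_{\mathcal M_{\le r}\cap\mathcal L}(Z)=\mathrm T_{\mathcal M_{\le r}}(Z)\cap\mathcal L,\qquad \mathrm T^2_{\mathcal M_{\le r}\cap\mathcal L}(Z;\eta)=\mathrm T^2_{\mathcal M_{\le r}}(Z;\eta)\cap\mathcal L.$$

*Proof.* The polynomial $(p(x)q(y)-p(y)q(x))/(x-y)$ has degree at most $r-1$ in each variable. Hence $\operatorname{rank}L(p/q)\le r$.

For $|E|=2r+2$, factor $\omega_{\mathcal X\setminus E}=\omega_1\omega_2$ with degrees $|I|-r-1$ and $|J|-r-1$. Then $b_E(u,v)=b_{\mathcal X}(\omega_1u,\omega_2v)$. So the matrix of $b_E$ is $AL(f)B$, where $A$ and $B$ do not depend on $f$. There are finitely many sets $E$, and Theorems 2 and 5 give
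$$e_r(f;\mathcal X)\le\kappa'\sigma_{r+1}(L(f))$$
with $\kappa'$ independent of $f$. Since $L$ is linear, the rank characterization and (6.1) follow. In the real case, we also use Proposition 1.

In the intersection rules, the inclusions "$\subseteq$" are immediate. Conversely, if $\eta,\zeta\in\mathcal L$, the paths in the two definitions stay in $\mathcal L$. By (6.1), their distance to the intersection is at most $\kappa$ times their Frobenius distance to $\mathcal M_{\le r}$. ∎

In the real case, the formulas of [YGY25, §3.3] make both right-hand sides explicit.

**Remark 2.** Let $|I|,|J|\ge r+2$ and $\operatorname{rank}L(f)\le r$. Since $e_r(f;\mathcal X)=0$, compactness gives $p,q\in\mathcal P_r$ with $q\ne0$ and $fq=p$ on $\mathcal X$. They can be taken real in the real case. By (2.3), both $q$ and $zq$ lie in the left and right kernels of $b_{\mathcal X}$.

The nonzero tensor $q\otimes zq-zq\otimes q$ therefore annihilates the tangent space to the fixed-rank manifold at $L(f)$. It also annihilates $\mathcal L$. Thus the affine constraint qualification of [LL23, YGY25] fails at every point of the intersection.

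## 7 Conclusions and perspectives

We have shown that a weighted singular value determines the uniform distance to a complex Loewner variety up to a factor $O(r)$, uniformly over all nodes and data, and that this order is optimal. A Gaussian denominator followed by a convex fit takes the place of the truncated SVD. Three questions remain open.

*Stronger algorithms.* Theorem 3 limits the relaxation (2.5), but it is not a hardness result. We do not know whether another polynomial-time method achieves a ratio $o(r)$.

*Sharp constants in the extensions.* We do not claim that the exponents in Theorem 5 and Proposition 1 are optimal. A linear bound for real approximants would be of particular interest for model reduction.

*Matrix-valued data.* For block Loewner matrices, the relevant complexity measure is the McMillan degree. A Gaussian combination of matrix denominators can be singular at every point, so this case seems to need a different relaxation.

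## Appendix A. Proof of Theorem 4

**Solving the relaxation.** Let $\varepsilon>4e_r$ be rational, and choose $p/q$ with error less than $\varepsilon/4$. For each node, pick $u_x\in\{\pm1,\pm i\}$ with $\operatorname{Re}(u_xq(x))\ge|q(x)|/\sqrt2$. Write $y_x=f(x)q(x)-p(x)$. After scaling, $(p,q)$ solves the rational linear system
$$\operatorname{Re}(u_xq(x))\ge1,\qquad\max\{|\operatorname{Re}y_x|,|\operatorname{Im}y_x|\}\le\frac\varepsilon2\operatorname{Re}(u_xq(x))\qquad(x\in\mathcal X).$$
This system therefore has a solution $v$ of polynomial binary length, with a bound that does not depend on the choice of the $u_x$. Every solution satisfies $v^*A_xv\ge\varepsilon^2/2$.

Consequently, for a computable $\ell$ polynomial in the lengths of the input and of $\varepsilon$, the convex set
$$\{M\mid M\succeq2^{-\ell}\mathrm{Id},\ \operatorname{tr}M\le2^\ell,\ \operatorname{tr}(A_xM)\ge\varepsilon^2/4\text{ for all }x\}$$
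contains the ball of radius $2^{-\ell}$ about $vv^*+2^{1-\ell}\mathrm{Id}$. The set has a polynomial-time separation oracle. Whenever it contains a ball of that radius, the ellipsoid method finds a rational point in it in polynomial time [GLS88].

Run this procedure for $\varepsilon=\tau',2\tau',4\tau',\dots$ until it first succeeds, where $\tau'$ is specified below. Since $e_r\le\|f\|_{\mathcal X}$, the number of runs is polynomial. We obtain a rational solution $M$ of (2.5) with
$$\varepsilon\le\max\{\tau',8e_r\}.$$

**Sampling the denominator.** Gaussian elimination gives $M=\sum_{a=1}^{2r+2}d_av_av_a^*$, with rational $d_a>0$ and pairs $v_a=(p_a,q_a)$ over $\mathbb Q+i\mathbb Q$. Let $q=\sum_a\gamma_aq_a$, where the $\gamma_a$ are independent complex Gaussians of variances $d_a$.

Put $T=4C_0r\varepsilon$. Let $\mathcal G\subseteq\mathbb R^{4r+4}$ be the set of $\gamma$ for which some $p\in\mathcal P_r$ satisfies $|fq-p|\le T|q|$ on $\mathcal X$. By Theorem 1 and Markov's inequality, $\mathcal G$ has probability at least $3/4$.

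The intersection of $\mathcal G$ with a line parallel to a coordinate axis is the projection of a set defined by $m$ quadratic inequalities in $2r+3$ real variables. Such a set has at most $B=(2m+2)^{2r+3}$ connected components [Mil64]. So the intersection is a union of at most $B$ intervals. The same bound holds for the null set of those $\gamma$ for which $q$ vanishes at a node.

Replace the real coordinates of $\gamma$, one at a time, by independent rational random variables whose distribution functions are uniformly within $\delta$ of the Gaussian ones. Each of the two probabilities changes by at most $2B(4r+4)\delta$ in total. Choose $\delta$ so that this is at most $1/8$. Then $\log(1/\delta)$ is polynomial, so the sampling takes polynomial time. With probability at least $1/2$, the sample lies in $\mathcal G$ and $q$ has no zero on $\mathcal X$.

**Fitting the numerator.** Minimize the largest absolute value of the real and imaginary parts of $f(x)-p(x)/q(x)$ over $p\in\mathcal P_r$. This is a linear program. On the event above, its solution has error at most
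$$\sqrt2\,T\le6C_0r\max\{\tau',8e_r\}.$$
We may take $C_0$ to be an integer. Setting $\tau'=\tau/(6C_0r)$ completes the proof. ∎

## Appendix B. Proof of Proposition 1

Write $\tilde g(z)=\overline{g(\bar z)}$. Let $R=p/q$ have error at most $\varepsilon$ on $\mathcal X$. Then so does $\tilde R$. Put $\Delta=\tilde R-R$ and $\theta=\tilde q/q$, so that $|\Delta|\le2\varepsilon$ on $\mathcal X$. If $\Delta\equiv0$ or $\theta$ is constant, then $(R+\tilde R)/2$ is real, has degree at most $r$, and has error at most $\varepsilon$. Assume that neither case occurs.

**A real member of the pencil.** Let $\mathcal Z$ consist of $\infty$, the critical points of $\theta$, and the zeros of $q\tilde q$ and of $\tilde pq-p\tilde q$. It has at most $6r$ points. Put $\eta=1/(4r)$. A disc of radius $\eta$ covers an arc of the unit circle of length at most $\pi\eta$. So there is $y$ with $|y|=1$ and $\operatorname{dist}(y,\theta(\mathcal Z))\ge\eta$. The function
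$$S=\frac{\tilde p-yp}{\tilde q-yq}=R+\frac{\theta}{\theta-y}\,\Delta$$
is real and has degree at most $r$.

For each $a\in\theta^{-1}(y)$, the inverse branch of $\theta$ maps the disc of radius $\eta$ about $y$ onto a domain $\Omega_a\ni a$. These domains are pairwise disjoint and avoid $\mathcal Z$. Put $\rho_a=\eta/|\theta'(a)|$, and let $D_a$ be the open disc of radius $\rho_a/(32r)$ about $a$.

By Koebe's theorems, $\Omega_a$ contains the disc of radius $\rho_a/4$ about $a$, and $|\theta-y|\ge\eta/(128r)$ outside $\bigcup_aD_a$. Hence
$$|S-R|\le Cr^2|\Delta|\qquad\text{outside }\textstyle\bigcup_aD_a. \tag{B.1}$$
The function $\Delta$ has at most $4r$ finite zeros and poles, counted with multiplicity, and all lie at distance at least $\rho_a/4$ from $a$. On $\overline{D_a}$, the modulus of each corresponding linear factor differs from its value at $a$ by a relative amount of at most $1/(8r)$. So $|\Delta|$ varies there by at most an absolute factor.

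**Removing poles near the nodes.** Call $a$ *spurious* if $D_a$ meets $\mathcal X$. In that case $|\Delta|\le C\varepsilon$ on $\overline{D_a}$. The function $S$ has a simple pole at $a$, with residue
$$c_a=\frac{y\,\Delta(a)}{\theta'(a)},\qquad|c_a|\le Cr\varepsilon\rho_a.$$
Thus $|c_a/(z-a)|$ is at most $Cr\varepsilon$ outside $\Omega_a$, and at most $Cr^2\varepsilon$ outside $D_a$. By (B.1) on $\partial D_a$ and the maximum principle,
$$\left|S-R-\frac{c_a}{z-a}\right|\le Cr^2\varepsilon\qquad\text{on }D_a. \tag{B.2}$$

Define
$$\hat R=S-\sum_{a\text{ spurious}}\frac{c_a}{z-a}.$$
Its degree is at most $r$. Since $\theta(\bar z)=1/\overline{\theta(z)}$, conjugation permutes the discs $D_a$ and preserves the set of spurious poles. So $\hat R$ is real.

A node $x$ lies in at most one domain $\Omega_a$. The spurious poles whose domains do not contain $x$ contribute at most $r\cdot Cr\varepsilon$ in total. If $x\in D_a$, then $a$ is spurious and (B.2) applies. Otherwise (B.1) applies, and the one remaining term, if there is one, is at most $Cr^2\varepsilon$.

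In all cases, $|\hat R(x)-R(x)|\le Cr^2\varepsilon$. Letting $\varepsilon\downarrow e_r$ proves the first claim. The second follows from Theorem 2. ∎
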